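# Limits of Variance Reduction in Nonconvex Sparse Learning: A Fifth-Root Trade-off between Sparsity and Data Passes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many passes over a finite sum are needed to find its $k^*$-sparse minimizer when curvature is controlled only along $s$-sparse directions. Let $\kappa$ be the restricted condition number. For large sums of nonconvex components and $s\gtrsim\kappa k^*$, the best dimension-free guarantee for algorithms with sparse iterates is $1+(\kappa^2k^*/s)^{1/5}$ passes, up to a logarithmic factor. The quadratic sparsity requirement of variance reduced hard thresholding is therefore necessary for a constant number of passes. We prove the lower bound for randomized algorithms, determine its dependence on the dimension, and match it with an accelerated algorithm.

## 1 Introduction

Many high dimensional estimation problems ask for a vector $\theta^*\in\mathbb R^d$ with $\|\theta^*\|_0\le k^*$ that is an exact or approximate stationary point of an empirical loss

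$$\mathcal F(\theta)=\frac1n\sum_{i=1}^nf_i(\theta).\tag{1.1}$$

The curvature of such a loss is usually controlled only along sparse directions. Suppose that along $s$-sparse directions, $\mathcal F$ has curvature at least $\mu$ and each $f_i$ has curvature in $[-\ell,L]$, where $0<\mu\le\ell\le L$. We write

$$\kappa=L/\mu\qquad\text{and}\qquad\gamma=\ell/\mu\in[1,\kappa].$$

The case $\gamma=1$ includes all convex components. The case $\gamma=\kappa$ asks only for two-sided smoothness. Nonconvex components arise, for example, in regression with corrupted covariates (Loh and Wainwright, 2012).

Gradient hard thresholding needs $s\gtrsim\kappa^2k^*$, and halves the error in $\mathcal O(\kappa)$ passes over the components (Jain et al., 2014). Li et al. (2016) add variance reduction. For their algorithm, SVRG-HT, they state a cost of $\mathcal O((n+\kappa)\log(1/\varepsilon))$ component gradients under the same requirement on $s$. For large $n$, this is a constant number of passes per halving, whatever the values of $\kappa$ and $d$.

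For full gradient methods, the requirement has since been reduced to $s\gtrsim\kappa k^*$ without slowing convergence (Liu and Barber, 2018; Axiotis and Sviridenko, 2022). One might expect the same reduction to be free for variance reduced methods. We show that it is not. Define

$$m=\min\{n,\log d\}\qquad\text{and}\qquad\Lambda=\frac{\kappa\gamma k^*}{s}\cdot\frac mn.\tag{1.2}$$

For $s\gtrsim\kappa k^*$, we prove two results.

1. Every randomized algorithm with sparse iterates needs $\Omega(\min\{k^*,1+\Lambda^{1/5}\})$ passes to halve the error, even on quadratics.
2. An accelerated algorithm halves the error in $\mathcal O\big(1+(\kappa/n)^{1/2}+(\kappa\gamma/n)^{1/4}+\Lambda^{1/5}\big)$ passes, up to a factor $\log(2n\kappa)$.

The bounds match up to this factor when $n\ge\kappa\gamma$ and $k^*\ge\kappa^{1/5}$. With $\gamma=\kappa$ and $\log d\ge n$, lowering $s$ from order $\kappa^2k^*$ to order $\kappa k^*$ raises the optimal number of passes from about one to about $\kappa^{1/5}$.

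The obstruction is an ultra-high dimensional one. If $\log d\le s/k^*$, then $\Lambda\le\kappa\gamma/n$ and the new term is absorbed by the others. In that range, our algorithm attains the accelerated rates known for unconstrained problems at sparsity linear in $\kappa$.

Section 2 gives the algorithm, and Section 3 states both bounds. Section 4 compares them with earlier work. The theorems are proved in Section 5 and the supporting lemmas in the Appendix.

## 2 Algorithm

**Notation** We write $\|\cdot\|$ for the Euclidean norm, and $v_I$ for the vector $v$ with its entries outside $I$ set to zero. The operator $\mathcal H_j$ retains $j$ entries of largest magnitude. For a differentiable $f$, let

$$D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle.$$

The letters $c,C,C_1$ denote positive absolute constants. We assume $s\le d$, set $q=\lfloor s/4\rfloor$, and define the norm $\|v\|_\sharp=\|\mathcal H_{2q}(v)\|$. If $v$ is $2q$-sparse, then $|\langle g,v\rangle|\le\|g\|_\sharp\|v\|$.

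Given a threshold $\nu>0$, let $\omega(z)=\frac12\|z\|^2+\nu\|z\|_1$ and

$$Z(G)=\arg\min_z\{\omega(z)+\langle G,z\rangle\},\qquad\Phi_G(v)=\omega(v)+\langle G,v\rangle-\min_z\{\omega(z)+\langle G,z\rangle\}.$$

Thus $Z(G)$ is the soft thresholding of $-G$ at level $\nu$. We use three elementary facts:

$$\Phi_G(v)\ge\tfrac12\|v-Z(G)\|^2,\tag{2.1}$$

$$\Phi_{G+g}(v)-\Phi_{G+g}(v')=\Phi_G(v)-\Phi_G(v')+\langle g,v-v'\rangle,\tag{2.2}$$

$$\|G\|_\sharp\le\alpha\nu\sqrt q\ \text{ with }\ \alpha\le1\quad\Longrightarrow\quad\|Z(G)\|_0\le\alpha^2q.\tag{2.3}$$

**Algorithm** The parameters are

$$T=\Big\lceil(\kappa/n)^{1/2}+(\kappa\gamma/n)^{1/4}+\Lambda^{1/5}\Big\rceil,\qquad A_t=\frac{128\,t^2}{\mu T^2},\qquad a_t=A_t-A_{t-1},$$

$$\beta=\frac{512\kappa}{T^2},\qquad\zeta=\frac{\beta^2\ell}{L},\qquad\eta_0=\frac1{48(n+\beta+\sqrt{n\zeta})},\qquad N_\tau=\min\{1+\tau/4,\,n\}.$$

---

**Algorithm 1** Accelerated outer loop.

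**Input:** a radius $R_0\ge\|\theta^*\|$ and an accuracy $\varepsilon$. Set $\bar\theta=0$ and $R=R_0$.

**While** $R>\varepsilon R_0$, run the following stage.

- Set $\nu=R/\sqrt{2k^*}$, $\delta=R/(60\sqrt\kappa)$ and $y_0=G_0=0$.
- **For** $t=1,\dots,T$:
  - (S1) Define $h_i(z)=A_tf_i\big(\bar\theta+(A_{t-1}y_{t-1}+a_tz)/A_t\big)$ and $H=\frac1n\sum_ih_i$.
  - (S2) Run Algorithm 2 with $G=G_{t-1}$ and $\eta=\eta_0,\eta_0/2,\eta_0/4,\dots$ until it returns a pair $(\hat z_t,g_t)$.
  - (S3) Set $y_t=(A_{t-1}y_{t-1}+a_t\hat z_t)/A_t$ and $G_t=G_{t-1}+g_t$.
- Replace $\bar\theta$ by $\mathcal H_{k^*}(\bar\theta+y_T)$ and $R$ by $R/2$.

**Return** $\bar\theta$.

---

**Algorithm 2** Variance reduced minimization of $H+\Phi_G$.

Set $p_0=0$, $z_0=w_0=Z(G)$ and $M=\lceil\eta^{-1}\log(112(1+\beta)^4R^2/\delta^2)\rceil$.

- **For** $\tau=0,\dots,M-1$:
  - Draw $i$ uniformly and set $\hat g_\tau=\nabla h_i(z_\tau)-\nabla h_i(w_\tau)+\nabla H(w_\tau)$.
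  - Set $p_{\tau+1}=(1-\eta)p_\tau+\eta\hat g_\tau$ and $z_{\tau+1}=Z(G+p_{\tau+1})$. **Fail** if $\|z_{\tau+1}\|_0>q$.
  - With probability $1/N_{\tau+1}$, set $w_{\tau+1}=z_{\tau+1}$. Otherwise set $w_{\tau+1}=w_\tau$.
- Set $\tilde g=\nabla H(z_M)$ and $\hat z=Z(G+\tilde g)$. **Fail** if $\|\hat z\|_0>q$.
- Set $g=\nabla H(\hat z)$. **Fail** if $\|g-\tilde g\|_\sharp>\delta$.

**Return** $(\hat z,g)$.

---

The full gradient $\nabla H(w_\tau)$ is recomputed only when the snapshot $w_\tau$ is refreshed. Only exact gradients enter $G_t$. The threshold $\nu$ therefore has to suppress the sampling noise of just one subproblem at a time.

## 3 Theory

We first specify the problem class and the class of algorithms.

**Definition 3.1** (Restricted curvature). The differentiable functions $f_1,\dots,f_n$ are *admissible* if, whenever $\|x-y\|_0\le s$,

$$D_{\mathcal F}(x,y)\ge\frac\mu2\|x-y\|^2\qquad\text{and}\qquad-\frac\ell2\|x-y\|^2\le D_{f_i}(x,y)\le\frac L2\|x-y\|^2\quad\text{for all }i.$$

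The first and last inequalities are the restricted strong convexity (RSC) and restricted strong smoothness conditions of Li et al. (2016), with $\mu=\rho_s^-$ and $L=\rho_s^+$. Every admissible instance therefore satisfies their curvature assumptions.

**Definition 3.2** (Sparse algorithm). A *call* at $(i,x)$ returns $f_i(x)$ and the entire vector $\nabla f_i(x)$. A *pass* is $n$ calls. An algorithm is *$K$-sparse* if its query points and its output have at most $K$ nonzero entries. It may be adaptive and randomized, with unlimited memory and computation.

SVRG-HT and its SAGA and asynchronous variants are $K$-sparse, with $K$ equal to their thresholding level.

### 3.1 Lower Bound

**Theorem 3.3.** Let $n\ge4$ be even, $\kappa\ge4$, $s\ge\kappa k^*$, $K\ge1$ and $d\ge(8nk^*K)^6$. Let $P$ be an integer with $1\le P\le(k^*+1)/2$. Consider any $K$-sparse algorithm that makes fewer than $P\lfloor n/4\rfloor$ calls. There are admissible quadratics $f_1,\dots,f_n$ such that $\mathcal F$ is $\mu$-strongly convex on $\mathbb R^d$, its minimizer $\theta^*\ne0$ is $k^*$-sparse, and with probability at least $3/4$ the output satisfies

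$$\|\hat\theta-\theta^*\|\ge\frac{\|\theta^*\|}{\sqrt2}\exp\Big(-6(P-1)(P/\Lambda)^{1/4}\Big).\tag{3.1}$$

This holds even if the algorithm is told $\|\theta^*\|$.

We prove Theorem 3.3 in Section 5.1.

**Remark 3.4.** Relative error $\varepsilon\le1/2$ thus requires

$$\Omega\Big(n\cdot\min\big\{k^*,\ 1+\Lambda^{1/5}\log^{4/5}(1/\varepsilon)\big\}\Big)$$

calls. Take $\gamma=\kappa$, let $\kappa$ and $k^*$ be large, and then choose $n$ large and $\log d\ge n$. It follows that no sparse algorithm can halve the error in $\mathcal O(n)+\mathrm{poly}(\kappa)$ calls in every dimension unless $s=\Omega(\kappa^2k^*)$. The iterates may have many more than $s$ nonzero entries, since $K$ can be as large as $d^{1/6}/(8nk^*)$.

### 3.2 Upper Bound

Two lemmas control the sampling noise. Both use the norm $\|\cdot\|_\sharp$, so they apply to supports that depend on the sample.

**Lemma 3.5.** For an admissible instance and $\|x-y\|_0\le2q$,

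$$\|\nabla\mathcal F(x)-\nabla\mathcal F(y)\|_\sharp^2\le2LD_{\mathcal F}(x,y),$$

$$\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|_\sharp^2\le2LD_{\mathcal F}(x,y)+L\ell\|x-y\|^2.$$

**Remark 3.6.** Lemma 3.5 of Li et al. (2016) has no term in $\ell$. Its proof takes $\theta^*$ to minimize $D_{f_i}(\cdot,\theta^*)$, which can fail for nonconvex $f_i$. We do not rely on their analysis.

**Lemma 3.7.** If $d\ge3$ and $\xi_0,\dots,\xi_{M-1}\in\mathbb R^d$ are martingale differences, then

$$\mathbb E\max_{\tau\le M}\Big\|\sum_{j<\tau}\xi_j\Big\|_\sharp^2\le C\log d\sum_{j<M}\mathbb E\|\xi_j\|_\sharp^2.$$

The two lemmas are proved in Appendices 6.1 and 6.2.

**Theorem 3.8.** There is a constant $C_1$ for which the following holds. Consider an admissible instance with $s\ge C_1\kappa k^*$, and a $k^*$-sparse $\theta^*$ with $\|\theta^*\|\le R_0$. Let $0<\varepsilon\le1/2$ satisfy

$$\varepsilon R_0\ge16\,\|\mathcal H_s(\nabla\mathcal F(\theta^*))\|/\mu.\tag{3.2}$$

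Then Algorithm 1 is $s$-sparse, and almost surely returns a $k^*$-sparse $\bar\theta$ with $\|\bar\theta-\theta^*\|\le\varepsilon R_0$. Its expected number of calls is

$$\mathcal O\Big(\big[n+\sqrt{n\kappa}+n^{3/4}(\kappa\gamma)^{1/4}+n\Lambda^{1/5}\big]\log(2n\kappa)\log(1/\varepsilon)\Big).\tag{3.3}$$

We prove Theorem 3.8 in Section 5.2. The right side of (3.2) is at most $16\sqrt s\,\|\nabla\mathcal F(\theta^*)\|_\infty/\mu$, which has the form of the statistical error of SVRG-HT.

**Corollary 3.9.** Let $\kappa\ge4$, let $n\ge\kappa\gamma$ be even, and suppose $s\ge C_1\kappa k^*$, $k^*\ge\kappa^{1/5}$ and $d\ge(8nk^*s)^6$. Consider admissible instances with a $k^*$-sparse stationary point $\theta^*$ of known norm. Let $P^*$ be the least worst-case number of passes with which an $s$-sparse algorithm attains $\|\hat\theta-\theta^*\|\le\|\theta^*\|/2$ with probability at least $1/2$. Then

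$$c\,(1+\Lambda^{1/5})\le P^*\le C\,(1+\Lambda^{1/5})\log(n\kappa).$$

## 4 Discussion

Table 1 summarizes the dimension-free guarantees.

**Table 1:** Passes needed to halve the error when $\gamma=\kappa$, $n\ge\kappa^2$, $k^*\ge\kappa^{1/5}$ and $d$ is unrestricted. Logarithmic factors in $n$ and $\kappa$ are omitted.

| Method | Required sparsity level | Passes |
|---|---|---|
| Jain et al. (2014) | $s\gtrsim\kappa^2k^*$ | $\mathcal O(\kappa)$ |
| Axiotis and Sviridenko (2022) | $s\gtrsim\kappa k^*$ | $\mathcal O(\kappa)$ |
| Li et al. (2016), as stated | $s\gtrsim\kappa^2k^*$ | $\mathcal O(1)$ |
| Theorem 3.8 | $s\gtrsim\kappa k^*$ | $\mathcal O(1+(\kappa^2k^*/s)^{1/5})$ |
| Every sparse algorithm, by Theorem 3.3 | $s\ge\kappa k^*$ | $\Omega(1+(\kappa^2k^*/s)^{1/5})$ |

Earlier examples that force sparsity $\kappa^2k^*$ concern the hard thresholding iteration itself, and the same papers avoid them by changing the iteration (Liu and Barber, 2018; Axiotis and Sviridenko, 2022). Lin et al. (2026) study the computational hardness of sparsity sublinear in $\kappa$. Theorem 3.3 is unconditional, and concerns the range between $\kappa k^*$ and $\kappa^2k^*$, where the problem is tractable.

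The first three terms of (3.3) are familiar from unconstrained finite sums (Allen-Zhu and Yuan, 2016; Allen-Zhu, 2018). Woodworth and Srebro (2016) give lower bounds for convex components, and Zhou and Gu (2019) for nonconvex components under average smoothness. For $n\ge\kappa^2$ and fixed accuracy, those bounds amount to a constant number of passes. To our knowledge, the term $n\Lambda^{1/5}$ is new both as a lower bound and as an upper bound.

The hard instance starts from the tridiagonal quadratic of Nesterov (2004). Spreading each link of a chain weakly over all components is close to the construction of Peng et al. (2026). Our additional ingredient is specific to restricted smoothness, which limits the noise on any $s$ coordinates but not the number of noisy coordinates. Each link can therefore be hidden among a very large number of decoys.

The outer loop is an accelerated proximal point method (Güler, 1992; Lin et al., 2015). It uses dual averaging with the fixed threshold of linearized Bregman iterations (Nesterov, 2009; Yin et al., 2008). The inner loop uses the estimator of Johnson and Zhang (2013), random snapshots (Kovalev et al., 2020) and growing epochs (Allen-Zhu and Yuan, 2016). Charging work to the movement of the proximal iterates follows the spirit of Monteiro and Svaiter (2013) and Karmarkar et al. (2026).

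Three questions remain. Our lower bound does not cover fully dense queries. We do not prove optimality of (3.3) when $n<\kappa\gamma$. We also do not determine the logarithmic factors.

## 5 Proofs of Main Results

### 5.1 Proof of Theorem 3.3

**Part 1: the instance.** Set

$$J=2P-1,\quad r=\lfloor k^*/J\rfloor,\quad b=\lfloor\sqrt{nm}/4\rfloor,\quad\sigma=\frac14\sqrt{\frac{L\ell}s},\quad\lambda=\frac{2b}n\sigma\sqrt r.$$

The hypotheses give $r\ge k^*/(4P)$ and $nm\ge16$, so $\sqrt{nm}/8\le b\le n/4$. Let $\varrho\in(0,1)$ solve $\mu\varrho=\lambda(1-\varrho)^2$.

Choose $Jr$ disjoint *cells* of $\lceil\sqrt d\rceil$ coordinates each, uniformly at random, with $r$ cells at each level $t=1,\dots,J$. In each cell, choose one *signal* coordinate uniformly. Let $Q_t$ be the union of the cells at level $t$, let $B_t\subset Q_t$ be its set of signals, and let $B=\bigcup_tB_t$.

For each $j\in\bigcup_tQ_t$, independently draw a column $(e_{ij})_{i\le n}\in\{\pm1\}^n$. It is uniform among columns with sum $2b$ if $j\in B$, and uniform among columns with sum $0$ otherwise.

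Write $X_0=1$ and $X_t=X_t(x)=r^{-1/2}\sum_{j\in B_t}x_j$. Define

$$f_i(x)=\frac\mu2\|x\|^2+\frac L8\|x_{B^c}\|^2+\lambda\sum_{t=1}^JX_t^2-\frac{\lambda\varrho}2X_J^2-\sigma\sum_{t=1}^JX_{t-1}\sum_{j\in Q_t}e_{ij}x_j.\tag{5.1}$$

The columns outside $B$ cancel in the average, which leaves

$$\mathcal F(x)=\frac\mu2\|x\|^2+\frac L8\|x_{B^c}\|^2+\frac\lambda2\Big[\sum_{t=1}^J(X_t-X_{t-1})^2+(1-\varrho)X_J^2-1\Big].$$

This function is $\mu$-strongly convex. Let $\theta^*$ equal $\varrho^t/\sqrt r$ on $B_t$ and zero outside $B$. At $\theta^*$, the partial derivatives outside $B$ vanish. Those on $B_t$ equal $r^{-1/2}\varrho^{t-1}[\mu\varrho-\lambda(1-\varrho)^2]=0$. Hence $\theta^*$ is the minimizer. It is $k^*$-sparse, and its norm is not random.

We next check the component curvatures. For an $s$-sparse $v$, the quantity $D_{f_i}(x+v,x)$ is the quadratic part of (5.1) evaluated at $v$. By Cauchy–Schwarz, its last term has magnitude at most

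$$\begin{aligned}\sigma\sum_{t=2}^J\|v_{B_{t-1}}\|\big(\sqrt r\|v_{B_t}\|+\sqrt s\|v_{Q_t\setminus B_t}\|\big)&\le\sigma\sqrt r\|v_B\|^2+\tfrac14\sqrt{L\ell}\,\|v_B\|\|v_{B^c}\|\\&\le\Big(\sigma\sqrt r+\frac\ell8\Big)\|v_B\|^2+\frac L8\|v_{B^c}\|^2.\end{aligned}$$

Since $s\ge\kappa r$ and $\kappa\ge4$, we have $\sigma\sqrt r\le\frac14\sqrt{\ell\mu}\le\min\{\ell/4,L/8\}$ and $\lambda\le L/16$. The two terms in $\lambda$ together lie between $0$ and $\lambda\|v_B\|^2$. Therefore

$$-\frac{3\ell}8\|v\|^2\le D_{f_i}(x+v,x)\le\frac{7L}{16}\|v\|^2,$$

and every realization is admissible.

**Part 2: one level per round.** Fix the algorithm's internal randomness. Treat its output as a final query, and pad the run so that it has $P$ rounds of $\lfloor n/4\rfloor$ queries. Let

$$O_t=B_t\cup Q_{t+1}\cup\dots\cup Q_J.$$

Call a query in round $t$ *clean* if it vanishes on $O_t$. Define

$$f_i^{(t)}(x)=\frac\mu2\|x\|^2+\frac L8\|x_{(B_1\cup\dots\cup B_{t-1})^c}\|^2+\lambda\sum_{t'=1}^{t-1}X_{t'}^2-\sigma\sum_{t'=1}^tX_{t'-1}\sum_{j\in Q_{t'}}e_{ij}x_j.$$

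The difference $f_i-f_i^{(t)}$ is a quadratic form in $x_{O_t}$. The two functions therefore have the same value and gradient at a clean query.

Consider the *ideal run*, in which round $t$ is answered using $f_i^{(t)}$. It agrees with the true run up to the choice of the first unclean query. It suffices to bound the probability that the ideal run has an unclean query.

First condition on the cells, signals and columns of levels $1,\dots,t$. This fixes the queries of round $t$, whose supports contain at most $nK$ coordinates in total. Each such coordinate lies in a later level with probability at most $Jr\lceil\sqrt d\rceil/d\le2k^*/\sqrt d$. Over all rounds, these events have probability at most

$$2PnKk^*/\sqrt d\le1/8.$$

Next fix a cell at level $t$, with signal $j^\circ$. Condition on all cells, and on all signals and columns outside this cell. Let $\mathbb P_0$ be the alternative law under which column $j^\circ$ is also uniform with sum zero. Under $\mathbb P_0$, the first $t$ rounds of the ideal run are independent of $j^\circ$. So round $t$ touches $j^\circ$ with $\mathbb P_0$-probability at most $nK/\sqrt d$.

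To return to the true law, expose $j^\circ$ and the other columns. Then expose the entries of column $j^\circ$ as their rows are first queried in round $t$. Earlier rounds do not involve this column. Suppose that $\tau<n/4$ entries have been exposed, of which $\tau_+$ are positive. Under $\mathbb P_0$, the next entry is positive with probability

$$\pi_0=\frac{n/2-\tau_+}{n-\tau}\in[1/3,2/3].$$

Under the true law, this probability is $\pi_1=\pi_0+b/(n-\tau)$. Each new entry multiplies the likelihood ratio by a factor whose conditional second moment under $\mathbb P_0$ is

$$1+\frac{(\pi_1-\pi_0)^2}{\pi_0(1-\pi_0)}\le1+\frac{8b^2}{n^2}.$$

The final likelihood ratio thus has second moment at most $\exp(2b^2/n)\le e^{m/8}\le d^{1/8}$. By Cauchy–Schwarz, round $t$ touches $j^\circ$ with true probability at most $\sqrt{nK}\,d^{-3/16}$. There are at most $k^*$ cells, and $k^*\sqrt{nK}\,d^{-3/16}\le1/8$.

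All queries are therefore clean with probability at least $3/4$. By averaging, there is a fixed instance on which this holds with probability at least $3/4$ over the algorithm's randomness.

**Part 3: the error.** A clean output vanishes on $B_T$ for every $T\ge P$. Hence

$$\|\hat\theta-\theta^*\|^2\ge\sum_{t=P}^{2P-1}\varrho^{2t}=\varrho^{2(P-1)}\sum_{t=1}^P\varrho^{2t}\ge\tfrac12\varrho^{2(P-1)}\|\theta^*\|^2.$$

The lower bounds on $b$ and $r$ give $\lambda/\mu\ge\frac1{32}\sqrt{\Lambda/P}$. It follows that

$$\log(1/\varrho)\le\varrho^{-1/2}-\varrho^{1/2}=\sqrt{\mu/\lambda}\le6(P/\Lambda)^{1/4},$$

which proves (3.1). ∎

### 5.2 Proof of Theorem 3.8

Consider a stage that starts with a $k^*$-sparse $\bar\theta$ satisfying $\|\bar\theta-\theta^*\|\le R$. Put $u=\theta^*-\bar\theta$ and $F(y)=\mathcal F(\bar\theta+y)$. Since $R>\varepsilon R_0$, condition (3.2) gives

$$\|\mathcal H_s(\nabla F(u))\|\le\mu R/16.\tag{5.2}$$

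We have $T\le4\sqrt\kappa$, $T\delta\le R$ and $T\sqrt{6\beta}\le56\sqrt\kappa$. For $C_1$ large enough, we also have

$$4k^*\le q,\qquad57\sqrt\kappa R\le\tfrac12\nu\sqrt q,\qquad\nu^2q\ge\frac{R^2s}{10k^*}.\tag{5.3}$$

Note that $La_t^2/A_t\le\beta$. For $q$-sparse $z,z'$, admissibility and Lemma 3.5 therefore give

$$0\le D_H(z,z')\le\frac\beta2\|z-z'\|^2,\qquad\|\nabla H(z)-\nabla H(z')\|_\sharp^2\le2\beta D_H(z,z'),\tag{5.4}$$

$$\frac1n\sum_i\|\nabla h_i(z)-\nabla h_i(z')\|_\sharp^2\le2\beta D_H(z,z')+\zeta\|z-z'\|^2.\tag{5.5}$$

We need two further lemmas, proved in Appendices 6.3 and 6.4. The first is deterministic, and shows that the subproblems have sparse solutions with small total movement. The second prices each subproblem by its movement.

**Lemma 5.1.** Whatever pairs Algorithm 2 has returned before step $t$, we have $\|y_{t-1}\|_0\le q/4$, and there is a vector $z^\star$ such that, with $G=G_{t-1}$ and $g^\star=\nabla H(z^\star)$,

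$$z^\star=Z(G+g^\star),\quad\|g^\star\|_\sharp^2\le6\beta R^2,\quad\|G\|_\sharp+\|g^\star\|_\sharp\le\tfrac12\nu\sqrt q,\quad E_t:=\Phi_G(z^\star)\le3R^2.\tag{5.6}$$

At the end of the stage, $\sum_{t=1}^TE_t\le4R^2$ and $\|y_T-u\|\le R/4$.

**Lemma 5.2.** Suppose (5.6) holds, $\eta\le\eta_0$ and $\eta m\zeta E_t\le c\,\nu^2q$. Then Algorithm 2 fails with probability at most $1/4$.

Every query point has at most $k^*+q/4+q\le s$ nonzero entries. Since $\theta^*$ is $k^*$-sparse, we have $\|\mathcal H_{k^*}(x)-x\|\le\|\theta^*-x\|$ for every $x$. Hard thresholding therefore at most doubles the error, and the stage ends with error at most $R/2$. Induction over stages gives the claimed accuracy.

It remains to count calls. One run of Algorithm 2 has expected cost at most

$$2M+n\Big(3+\sum_{\tau=1}^M\frac1{N_\tau}\Big)\le3M+3n+4n\log(n+1)=\mathcal O\big(\eta^{-1}\log(2n\kappa)\big).$$

Each retry in (S2) doubles this bound. Once $\eta$ is small enough for Lemma 5.2, each further retry occurs with conditional probability at most $1/4$. So step $t$ ends almost surely, and its expected cost given the past is

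$$\mathcal O\Big(\Big[n+\beta+\sqrt{n\zeta}+\frac{m\zeta E_t}{\nu^2q}\Big]\log(2n\kappa)\Big).$$

Sum over $t$, using $\sum_tE_t\le4R^2$, $\zeta=512^2\kappa\gamma/T^4$ and (5.3). The expected cost of a stage is

$$\mathcal O\Big(\Big[nT+\frac\kappa T+\frac{\sqrt{n\kappa\gamma}}T+\frac{n\Lambda}{T^4}\Big]\log(2n\kappa)\Big)=\mathcal O\big(nT\log(2n\kappa)\big).$$

There are $\lceil\log_2(1/\varepsilon)\rceil$ stages, which proves (3.3). ∎

### 5.3 Proof of Corollary 3.9

For the upper bound, apply Theorem 3.8 with $\varepsilon=1/2$, and stop after twice the bound on the expected cost. The two middle terms of (3.3) are at most $n$.

For the lower bound, take $P=\max\{1,\lfloor\Lambda^{1/5}/12\rfloor\}$ in Theorem 3.3. This choice is permitted because $\Lambda\le\kappa\le(k^*)^5$. The exponent in (3.1) has magnitude at most $6\cdot12^{-5/4}<\log\sqrt2$. The error therefore exceeds $\|\theta^*\|/2$ with probability at least $3/4$. ∎

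## 6 Appendix

### 6.1 Proof of Lemma 3.5

Let $v=x-y$ and $d_i=\nabla f_i(x)-\nabla f_i(y)$. Let $I$ be the union of the supports of $v$ and $\mathcal H_{2q}(d_i)$, so that $|I|\le s$. On the affine space $y+\mathbb R^I$, the function $\phi=f_i+\frac\ell2\|\cdot\|^2$ is convex and $(L+\ell)$-smooth. Such a function satisfies $\|\nabla\phi(x)-\nabla\phi(y)\|^2\le2(L+\ell)D_\phi(x,y)$, with gradients taken within that space (Nesterov, 2004, Theorem 2.1.5). Thus

$$\|(d_i)_I+\ell v\|^2\le2(L+\ell)\Big(D_{f_i}(x,y)+\frac\ell2\|v\|^2\Big).$$

Expand the square and use $\langle d_i,v\rangle=D_{f_i}(x,y)+D_{f_i}(y,x)$. This gives

$$\|d_i\|_\sharp^2\le2LD_{f_i}(x,y)-2\ell D_{f_i}(y,x)+L\ell\|v\|^2.$$

Averaging over $i$ and using $D_{\mathcal F}(y,x)\ge0$ proves the second inequality. The first follows by applying the same argument to $\mathcal F$ with $\ell=0$. ∎

### 6.2 Proof of Lemma 3.7

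Split $\xi_j$ into $\xi_j'=\mathcal H_{2q}(\xi_j)$ and $\xi_j''=\xi_j-\xi_j'$. Then $\|\xi_j'\|=\|\xi_j\|_\sharp$ and $\|\xi_j''\|_\infty\le\|\xi_j\|_\sharp/\sqrt{2q}$. Subtract from each part its conditional mean. The two means cancel, so $S=\sum_{j<M}\xi_j$ equals $S'+S''$, where $S'$ and $S''$ are the sums of the centered parts. Orthogonality gives $\mathbb E\|S'\|^2\le\sum_j\mathbb E\|\xi_j\|_\sharp^2$.

For $p\ge2$, the function $V=\|\cdot\|_p^2$ satisfies $V(x+y)\le V(x)+\langle\nabla V(x),y\rangle+(p-1)V(y)$; see Dümbgen et al. (2010). Take $p=2\log d$, so that $\|x\|_\infty^2\le V(x)\le e\|x\|_\infty^2$. Applying the inequality to one increment at a time gives

$$2q\,\mathbb E\|S''\|_\infty^2\le4e(p-1)\sum_j\mathbb E\|\xi_j\|_\sharp^2.$$

Finally, use $\|S\|_\sharp\le\|S'\|+\sqrt{2q}\|S''\|_\infty$ and Doob's $L^2$ maximal inequality. ∎

### 6.3 Proof of Lemma 5.1

By RSC and (5.2), every $y'$ with $\|y'-u\|_0\le s$ satisfies

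$$A_t\big(F(y')-F(u)\big)\ge-A_T\frac{(\mu R/16)^2}{2\mu}\ge-R^2.\tag{6.1}$$

Define $V_t=A_t(F(y_t)-F(u))+\Phi_{G_t}(u)$. Since $u$ is $2k^*$-sparse, $V_0=\omega(u)\le\frac32R^2$. We prove by induction that

$$V_t\le\tfrac32R^2+t\delta^2/2\qquad\text{and}\qquad\|g_t\|_\sharp^2\le6\beta R^2.\tag{6.2}$$

Assume this for the steps before $t$, and write $G=G_{t-1}$.

*Support of $y_{t-1}$.* Let $\tilde g_j$ be the vector $\tilde g$ from the successful run at step $j$. Let $\Gamma=\sum_{j<t}(|g_j|+|g_j-\tilde g_j|)$, with absolute values taken entrywise. Each earlier $\hat z_j$ is supported where $\Gamma$ exceeds $\nu$, and hence so is $y_{t-1}$. We have $\|\Gamma\|_\sharp\le T\sqrt{6\beta}R+T\delta\le57\sqrt\kappa R$. By (5.3) and (2.3), $\|y_{t-1}\|_0\le q/4$.

*A bound for trial points.* Let $z$ be $q$-sparse. Put $y=(A_{t-1}y_{t-1}+a_tz)/A_t$ and $g=\nabla H(z)=a_t\nabla F(y)$. The vectors $y,y_{t-1},u$ are supported in a common set of size at most $2q$, and

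$$a_t(u-z)=a_t(u-y)+A_{t-1}(y_{t-1}-y).$$

By RSC, $\langle g,u-z\rangle\le A_{t-1}(F(y_{t-1})-F(u))-A_t(F(y)-F(u))$. Combining this with (2.2) gives

$$A_t\big(F(y)-F(u)\big)+\Phi_G(z)+\Phi_{G+g}(u)-\Phi_{G+g}(z)\le V_{t-1}.\tag{6.3}$$

Call $z$ *good* if $\Phi_{G+g}(z)\le\Phi_{G+g}(u)+\delta^2/2$. For a good $z$, the first two terms of (6.3) sum to at most $2R^2$, so (6.1) gives $\Phi_G(z)\le3R^2$.

Now apply (6.1) to $y'=y-\mathcal H_{2q}(\nabla F(y))/L$. Smoothness gives $F(y')\le F(y)-\|\nabla F(y)\|_\sharp^2/(2L)$, so $\|\nabla F(y)\|_\sharp^2\le6LR^2/A_t$. Every good $z$ therefore satisfies

$$\Phi_G(z)\le3R^2,\quad\|g\|_\sharp^2\le6\beta R^2,\quad\|G\|_\sharp+\|g\|_\sharp\le\tfrac12\nu\sqrt q,\quad\|Z(G+g)\|_0\le q/4.\tag{6.4}$$

*Existence of $z^\star$.* Minimize $H(z)+\Phi_G(z)$ over pairs $(W,z)$ with $\mathrm{supp}(u)\cup\mathrm{supp}(z)\subseteq W$ and $|W|\le q$. There are finitely many sets $W$, and the objective is strongly convex on each $\mathbb R^W$. An optimal pair $(W,z^\star)$ therefore exists.

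First-order optimality says that $z^\star$ minimizes $\Phi_{G+g^\star}$ on $\mathbb R^W$. So $z^\star$ is good, and by separability $z^\star=[Z(G+g^\star)]_W$. The set $W'=\mathrm{supp}(u)\cup\mathrm{supp}\,Z(G+g^\star)$ contains the support of $z^\star$, and $|W'|\le q$ by (6.4). The pair $(W',z^\star)$ is thus also optimal, which gives

$$z^\star=[Z(G+g^\star)]_{W'}=Z(G+g^\star).$$

Together with (6.4), this proves (5.6).

*The returned pair.* Let $(\hat z,g)$ be returned at step $t$. For every $q$-sparse $v$, (2.1) and (2.2) give

$$\Phi_{G+g}(\hat z)-\Phi_{G+g}(v)=-\Phi_{G+\tilde g}(v)+\langle g-\tilde g,\hat z-v\rangle\le-\tfrac12\|\hat z-v\|^2+\delta\|\hat z-v\|\le\frac{\delta^2}2.$$

Taking $v=u$ shows that $\hat z$ is good. By (6.4) we may then take $v=Z(G+g)$, which gives $\Phi_{G+g}(\hat z)\le\delta^2/2$. Inequality (6.3) now yields

$$V_t+\Phi_G(\hat z)\le V_{t-1}+\delta^2/2.$$

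This completes the induction for (6.2). The support argument also applies to $y_T$, so (6.1) gives $V_T\ge-R^2$. Summing over $t$, we obtain $\sum_t\Phi_{G_{t-1}}(\hat z_t)\le3R^2$.

*Total movement.* By (5.4), $\langle g-g^\star,\hat z-z^\star\rangle\ge0$. With (2.1) and (2.2), this gives

$$\|\hat z-z^\star\|^2\le\Phi_{G+\tilde g}(z^\star)+\Phi_{G+g^\star}(\hat z)=\langle\tilde g-g^\star,z^\star-\hat z\rangle\le\delta\|\hat z-z^\star\|.$$

So $\|\hat z-z^\star\|\le\delta$. Moreover,

$$0\le\Phi_{G+g^\star}(\hat z)=\Phi_G(\hat z)-E_t+\langle g^\star,\hat z-z^\star\rangle.$$

Hence $\sum_tE_t\le3R^2+T\sqrt{6\beta}R\delta\le4R^2$.

*Final error.* We have $F(y_T)-F(u)\le2R^2/A_T=\mu R^2/64$. By RSC and (5.2), the number $x=\|y_T-u\|/R$ satisfies $x^2/2-x/16\le1/64$. Therefore $x\le1/4$. ∎

### 6.4 Proof of Lemma 5.2

The condition $\eta\le\eta_0$ means that each of $\eta n$, $\eta\beta$ and $\eta\sqrt{n\zeta}$ is at most $1/48$. By (5.6) and (2.3), both $z_0$ and $z^\star$ are $q$-sparse. Write

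$$\Phi^\tau=\Phi_{G+p_\tau},\qquad\xi_\tau=\hat g_\tau-\nabla H(z_\tau),\qquad\Delta(v)=(H+\Phi_G)(v)-(H+\Phi_G)(z^\star).$$

By (2.2), every $q$-sparse $v$ satisfies

$$\Delta(v)=D_H(v,z^\star)+\Phi_{G+g^\star}(v)\ge D_H(v,z^\star)\ge0.\tag{6.5}$$

Given the past, $\xi_\tau$ has mean zero. Centering increases a second moment by a factor of at most four in any norm, so (5.5) and (2.1) give

$$\mathbb E_\tau\|\xi_\tau\|_\sharp^2\le8\beta D_H(w_\tau,z_\tau)+8\zeta\Phi^\tau(w_\tau).\tag{6.6}$$

**Step 1: one iteration.** For a $q$-sparse $v$, define

$$U(v)=(1-\eta)\Phi^\tau(v)+\eta\Delta(v)-\eta D_H(v,z_\tau)+\eta\langle\xi_\tau,v-z_\tau\rangle+\eta^2\|\xi_\tau\|_\sharp^2.$$

By (2.1), (5.4) and (6.5), we always have $U(v)\ge(\frac12\|v-z_\tau\|-\eta\|\xi_\tau\|_\sharp)^2\ge0$.

Let $z'=z_{\tau+1}$. The update of $p_\tau$ and (2.2) give

$$\Phi^{\tau+1}(v)=(1-\eta)\big[\Phi^\tau(v)-\Phi^\tau(z')\big]+\eta\big[\Phi_G(v)-\Phi_G(z')+\langle\hat g_\tau,v-z'\rangle\big].$$

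We also have

$$\langle\nabla H(z_\tau),v-z'\rangle=H(v)-H(z')-D_H(v,z_\tau)+D_H(z',z_\tau).$$

If $z'$ is $q$-sparse, then

$$\eta\langle\xi_\tau,z_\tau-z'\rangle+\eta D_H(z',z_\tau)-(1-\eta)\Phi^\tau(z')\le\eta\|\xi_\tau\|_\sharp\|z'-z_\tau\|-\tfrac14\|z'-z_\tau\|^2\le\eta^2\|\xi_\tau\|_\sharp^2.$$

In that case, the three displays combine to give

$$\Phi^{\tau+1}(v)+\eta\Delta(z_{\tau+1})\le U(v).\tag{6.7}$$

**Step 2: a Lyapunov function.** Let

$$\Psi_\tau=\Phi^\tau(z^\star)+\tfrac12(1+1/N_\tau)\Phi^\tau(w_\tau)+\eta N_\tau\Delta(w_\tau).$$

If the run fails on producing $z_{\tau+1}$, we set all quantities with index greater than $\tau$ to zero. The vectors $\xi_\tau$ remain martingale differences under this convention.

Average over the snapshot decision, using $\Phi^{\tau+1}(z_{\tau+1})=0$, and apply (6.7) at $z^\star$ and at $w_\tau$. We obtain

$$\mathbb E_{\rm snapshot}\Psi_{\tau+1}+\frac\eta2\Delta(z_{\tau+1})\le U(z^\star)+\tfrac12U(w_\tau)+\eta(N_{\tau+1}-1)\Delta(w_\tau).$$

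This also holds if the step fails, because the left side is then zero and the right side is nonnegative. We may therefore average over the sampled index without conditioning on success. By (6.6), the mean of the right side is at most

$$(1-\eta)\Phi^\tau(z^\star)+\Big(\frac{1-\eta}2+12\eta^2\zeta\Big)\Phi^\tau(w_\tau)+\eta\Big(N_{\tau+1}-\frac12\Big)\Delta(w_\tau)-\Big(\frac\eta2-12\eta^2\beta\Big)D_H(w_\tau,z_\tau).$$

The bounds on $\eta$ imply

$$N_{\tau+1}-\tfrac12\le(1-\eta)N_\tau,\qquad12\eta^2\beta\le\frac\eta4,\qquad\frac{1-\eta}{2N_\tau}-12\eta^2\zeta\ge\frac1{4n}.$$

Consequently,

$$\mathbb E\Big[\Psi_{\tau+1}+\frac\eta2\Delta(z_{\tau+1})+\frac\eta4D_H(w_\tau,z_\tau)+\frac1{4n}\Phi^\tau(w_\tau)\Big]\le(1-\eta)\mathbb E\Psi_\tau.\tag{6.8}$$

Initially, $\Psi_0=E_t+\eta\Delta(z_0)$. By (5.4), (5.6) and (2.1),

$$\Delta(z_0)\le H(z_0)-H(z^\star)\le\frac{\|g^\star\|_\sharp^2}{2\beta}+\beta\|z_0-z^\star\|^2\le3R^2+2\beta E_t.$$

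Thus $\Psi_0\le2E_t+3\eta R^2\le7R^2$. Summing (6.8), and using (5.4), (6.5) and (6.6), gives

$$\mathbb E\sum_{\tau<M}\eta\|\nabla H(z_\tau)-g^\star\|_\sharp^2\le6\beta\Psi_0,\qquad\mathbb E\sum_{\tau<M}\eta\|\xi_\tau\|_\sharp^2\le32(\beta+\eta n\zeta)\Psi_0.\tag{6.9}$$

Here and below, sums run over the iterations that are actually started.

**Step 3: the iterates stay sparse.** Let $Y_\tau=\sum_{j<\tau}\eta(1-\eta)^{\tau-1-j}\xi_j$. We bound it in two ways.

First, the weights sum to at most one, so $\|Y_\tau\|_\sharp^2\le\sum_{j<M}\eta\|\xi_j\|_\sharp^2$. Second, with $S_\tau=\eta\sum_{j<\tau}\xi_j$, summation by parts gives

$$Y_\tau=S_\tau-\sum_{j<\tau}\eta(1-\eta)^{\tau-1-j}S_j.$$

Hence $\max_\tau\|Y_\tau\|_\sharp\le2\max_\tau\|S_\tau\|_\sharp$, to which Lemma 3.7 applies. Take the better of the two bounds. By (6.9) and $\eta n\le1$,

$$\mathbb E\max_\tau\|Y_\tau\|_\sharp^2\le C\min\{1,\eta\log d\}(\beta+\eta n\zeta)\Psi_0\le C(\beta+\eta m\zeta)\Psi_0.\tag{6.10}$$

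Unrolling the update of $p_\tau$ gives

$$\|G+p_\tau\|_\sharp\le\|G\|_\sharp+\|g^\star\|_\sharp+\Big(\sum_{j<M}\eta\|\nabla H(z_j)-g^\star\|_\sharp^2\Big)^{1/2}+\|Y_\tau\|_\sharp.$$

By (2.3) and (5.6), a failure inside the loop requires the last two terms to sum to more than $\frac12\nu\sqrt q$. By Markov's inequality, (6.9) and (6.10), this has probability at most

$$\frac{C(\beta+\eta m\zeta)(2E_t+3\eta R^2)}{\nu^2q}\le\frac{C'(\kappa R^2+\eta m\zeta E_t)}{\nu^2q}.$$

The last step uses $\beta\le512\kappa$ and $\eta^2m\zeta\le1$, and $C'$ is an absolute constant. By (5.3), the bound is at most $1/8$ when $C_1$ is large and $c$ is small.

**Step 4: the final tests.** Let $\delta_0=\delta/(1+\beta)^2$. By (2.1), (6.8) and the choice of $M$, the probability that the loop finishes with $\|z_M-z^\star\|>\delta_0$ is at most $14R^2e^{-\eta M}/\delta_0^2\le1/8$.

Suppose instead that $\|z_M-z^\star\|\le\delta_0$. Then (5.4) gives $\|\tilde g-g^\star\|_\sharp\le\beta\delta_0\le\frac12\nu\sqrt q$, so $\hat z$ is $q$-sparse by (2.3) and (5.6). Soft thresholding is 1-Lipschitz in each coordinate, and $\hat z-z^\star$ is $2q$-sparse, so $\|\hat z-z^\star\|\le\beta\delta_0$. Finally,

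$$\|g-\tilde g\|_\sharp\le\beta\|\hat z-z_M\|\le\beta(1+\beta)\delta_0\le\delta.$$

Both tests are passed, and the total failure probability is at most $1/4$. ∎
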